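# Distributed Minimum Error Entropy Algorithms with a Fixed Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum error entropy (MEE) criterion is used for its robustness. Yet the known rates for its distributed kernel version, DMEE (Guo, Hu and Wu, 2020), require light-tailed noise and a bandwidth so large that the algorithm is nearly least squares. We analyze the same algorithm with any fixed bandwidth and any noise independent of the input, assuming no moments, symmetry or density. With $n$ observations on $k$ nodes, regularity $r\in[1/2,1]$ and capacity index $s$, the error is of order
$$n^{-r/(2r+s)}+(k/n)^{2r/(2r+s+1)},$$
up to a logarithm in the second term. For skewed noise we prove a matching lower bound, valid for every regularization parameter. Our capacity index measures only the action of the pairwise kernel on function differences. It never exceeds the index used before and is half of it for Sobolev kernels, so the rate itself improves. Under the original assumptions, with a growing bandwidth, we obtain this improved rate for more nodes and less regular targets.

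**Keywords:** minimum error entropy, distributed method, fixed bandwidth, pairwise learning, reproducing kernel Hilbert space

## 1. Introduction

The MEE principle fits a regression function by minimizing a Parzen window estimate of the quadratic Rényi entropy of the residuals (Principe, 2010). For the usual windows the resulting loss is pairwise, bounded and non-convex. Boundedness limits the influence of gross errors, and the bandwidth $h$ sets the scale at which this protection begins.

Pairwise losses are expensive on large samples. Guo, Hu and Wu (2020) therefore studied DMEE, which solves a regularized MEE problem on each of $k$ nodes and averages the solutions. Their main supervised result, Theorem 2.4, gives the rate $n^{-r/(2r+s)}$ for $1/2<r\le1$. It assumes sub-exponential outputs, at most about $n^{(2r-1)/(4r+2s)}$ nodes, and a bandwidth growing polynomially with $n$. With such a bandwidth every residual lies in the nearly quadratic part of the loss, so the theorem does not describe the robust regime.

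This paper makes three contributions. First, we determine the worst-case rate of DMEE with a fixed bandwidth, as a function of both $n$ and $k$ and up to a logarithm. Second, we replace the effective dimension of the pairwise kernel by a smaller, projected one, which can give polynomially faster rates. Third, under the original assumptions, we enlarge the admissible ranges of $k$, $h$ and $r$.

Section 2 states the results and Section 3 compares them with the literature. Sections 4 and 5 give the proofs for fixed and growing bandwidths respectively.

## 2. Backgrounds and main results

Let $Y=g^*(X)+\epsilon$, where $X$ has law $\rho_{\mathcal X}$ on a compact subset $\mathcal X$ of a Euclidean space. The target is $f_\rho(x,u)=g^*(x)-g^*(u)$, and $\|\cdot\|_\rho$ is the norm of $L^2=L^2(\rho_{\mathcal X}\times\rho_{\mathcal X})$. Let $K$ be a Mercer kernel on $\mathcal X^2$ with $K((x,u),(x,u))\le1$. Write $\mathcal H_K$ for its reproducing kernel Hilbert space and $L_K$ for its integral operator.

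A window $G$ with $G'(0)=-1$ and a bandwidth $h>0$ define
$$\ell(t)=h^2\big[G(0)-G(t^2/h^2)\big],\qquad \psi=\ell'/2 .$$
An i.i.d. sample of size $n$ is split into blocks $D_1,\dots,D_k$ of size $m=n/k\ge4$. DMEE is given by
$$f_{D_l,\lambda}\in\arg\min_{f\in\mathcal H_K}\Big\{\frac1{m^2}\sum_{(x,y),(u,y')\in D_l}\ell\big(f(x,u)-y+y'\big)+\lambda\|f\|_K^2\Big\},\qquad \bar f_\lambda=\frac1k\sum_{l=1}^kf_{D_l,\lambda}.\tag{1}$$
Each node may return any global minimizer, chosen measurably from its own data.

The regularity assumption is the usual one:
$$f_\rho=L_K^ru_\rho,\qquad \|u_\rho\|_\rho\le R,\qquad 0<r\le1 .\tag{2}$$
The same condition with $r>1$ implies (2) with $r=1$.

For the capacity assumption, let $\mathcal P$ be the orthogonal projection of $L^2$ onto the function differences:
$$\mathcal Pf(x,u)=\mathcal Mf(x)-\mathcal Mf(u),\qquad \mathcal Mf(x)=\tfrac12\int[f(x,u)-f(u,x)]\,d\rho_{\mathcal X}(u).$$
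Guo et al. (2020) use $\mathcal P$ to recover $g^*$, up to a constant, from an estimate of $f_\rho$. We use it to define the *projected effective dimension*
$$\mathcal N_{\mathcal P}(\lambda)=\operatorname{Tr}\big(\mathcal PL_K(L_K+\lambda I)^{-1}\big),$$
and we assume
$$\mathcal N_{\mathcal P}(\lambda)\le C_0\lambda^{-s}\quad\text{for all }\lambda>0,\qquad 0<s\le1 .\tag{3}$$
Since $\mathcal N_{\mathcal P}(\lambda)\le\mathcal N(\lambda):=\operatorname{Tr}(L_K(L_K+\lambda I)^{-1})$, the customary condition on $\mathcal N$ implies (3).

**Definition 2.1.** DMEE has *rate $\mathcal R$ with logarithmic power $b$* if both of the following hold.

- For every $\mu\ge2$, $\big(\mathbb E\|\bar f_\lambda-f_\rho\|_\rho^\mu\big)^{1/\mu}\le C_\mu\mathcal R$.
- For every $A>0$ and $n^{-A}\le\delta<1$, with probability at least $1-\delta$, $\|\bar f_\lambda-f_\rho\|_\rho\le C_A\mathcal R\log^b(2/\delta)$.

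### 2.1. Convergence of DMEE with a fixed bandwidth

In this subsection the window satisfies
$$G(t^2)=\int_{\mathbb R}\cos(\omega t)\Gamma(\omega)\,d\omega,\qquad\int(1+\omega^4)\Gamma(\omega)\,d\omega<\infty,\tag{4}$$
where $\Gamma$ is even, nonnegative, and positive near zero. Examples are the Gaussian window $G(t)=e^{-t}$ and $G(t)=1/(1+t)$.

**Theorem 2.2.** *Fix $h>0$ and $\theta\in(0,1)$. Assume (2) with $1/2\le r\le1$, (3) and (4). Let $\epsilon$ be independent of $X$, with an arbitrary law. For $k\le n^{1-\theta}$, take*
$$\lambda=\max\Big\{n^{-\frac1{2r+s}},\ \Big(\frac{\log^{3/2}n}{m}\Big)^{\frac2{2r+s+1}}\Big\}.\tag{5}$$
*Then DMEE has rate $\lambda^r$ with logarithmic power $3$. Apart from $\mu$ and $A$, the constants depend only on $r,s,R,C_0,\theta,G,h$ and the law of $\epsilon$.*

Comparing the two terms in (5) gives the following.

**Corollary 2.3.** *In Theorem 2.2 the rate is $n^{-r/(2r+s)}$ whenever*
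$$k\le n^{\frac{2r+s-1}{4r+2s}}\log^{-3/2}n .$$

The second term in (5) reflects a bias caused by skewness. For independent copies $\epsilon_1,\epsilon_2,\epsilon_3$ of $\epsilon$, put
$$\gamma=\mathbb E\big[\psi(\epsilon_1-\epsilon_2)\psi'(\epsilon_1-\epsilon_3)\big].$$
For every window (4) and every $h$, there is a bounded centered noise with $\gamma\ne0$. Indeed, if $\epsilon$ takes the values $z/3$ and $-2z/3$ with probabilities $2/3$ and $1/3$, then $\gamma=\frac2{27}\psi(z)(1-\psi'(z))$. This is positive for small $z>0$.

**Theorem 2.4.** *Fix $r,s,R,C_0,\theta,G,h$ as in Theorem 2.2, with $R,C_0>0$, and a noise law with $\gamma\neq0$. There is $c>0$ with the following property. For all large $n$ and every $k\le n^{1-\theta}$, there exist $\mathcal X,\rho_{\mathcal X},K,g^*$ satisfying (2) and (3), with $\mathcal N_{\mathcal P}=\mathcal N$, such that*
$$\inf_{\lambda>0}\big(\mathbb E\|\bar f_\lambda-f_\rho\|_\rho^2\big)^{1/2}\ge c\max\Big\{n^{-\frac r{2r+s}},\ m^{-\frac{2r}{2r+s+1}}\Big\}.$$

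Thus Theorem 2.2 is sharp up to its logarithm, and the exponent of $n$ in the condition of Corollary 2.3 cannot be increased.

### 2.2. Convergence of DMEE with a growing bandwidth

We now adopt the noise and window assumptions of Guo et al. (2020). The noise may depend on $X$, $g^*(x)=\mathbb E(Y|X=x)$, and
$$\mathbb E(|Y|^q|X)\le\tfrac12q!\sigma^2M^{q-2}\quad\text{for all integers }q\ge2 .\tag{6}$$
The window is differentiable and, for some $p>0$ and all $t>0$,
$$G(t)\le G(0),\qquad|G'(t)|\le C_G,\qquad|G'(t)+1|\le c_pt^p .\tag{7}$$

**Theorem 2.5.** *Assume (2), (6) and (7). If $m^{-1}\log^2n\le\lambda\le1$ and $h\ge\lambda^{-1/2}\log^2n$, then DMEE has rate*
$$\lambda^r+\sqrt{\frac{1+\mathcal N_{\mathcal P}(\lambda)}n}+h^{-2p}$$
*with logarithmic power $2p+2$. Apart from $\mu$ and $A$, the constants depend only on those in (2), (6) and (7).*

**Corollary 2.6.** *Assume also (3), and let $h\ge\max\{\lambda^{-1/2}\log^2n,\ \lambda^{-r/(2p)}\}$.*

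1. *If $2r+s>1$, $\lambda=n^{-1/(2r+s)}$ and $k\le n^{\frac{2r+s-1}{2r+s}}\log^{-2}n$, the rate is $n^{-r/(2r+s)}$.*
2. *If $2r+s\le1$, $\lambda=n^{-1}\log^2n$ and $k=1$, the rate is $(n^{-1}\log^2n)^r$.*

Both parts follow by substitution.

## 3. Discussion and comparison with other works

The table lists conditions for the rate $n^{-r/(2r+s)}$, with $\lambda=n^{-1/(2r+s)}$ and logarithms omitted.

| | Guo et al. (2020, Thm. 2.4) | Corollary 2.3 | Corollary 2.6 |
|---|---|---|---|
| $s$ is the index of | $\mathcal N$ | $\mathcal N_{\mathcal P}$ | $\mathcal N_{\mathcal P}$ |
| noise | (6) | any law, independent of $X$ | (6) |
| window | (7) | (4) | (7) |
| bandwidth | $\ge\lambda^{-\frac12-\frac{r+1}{2p}}$ | any fixed value | $\ge\lambda^{-\max\{\frac12,\frac r{2p}\}}$ |
| regularity | $r\ge1/2$ | $r\ge1/2$ | $2r+s>1$ |
| nodes | $n^{\frac{2r-1}{4r+2s}}$ | $n^{\frac{2r+s-1}{4r+2s}}$ (sharp) | $n^{\frac{2r+s-1}{2r+s}}$ |

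The first row changes the rate itself. Let $\rho_{\mathcal X}$ be uniform on $[0,1]^d$. Let $K$ be the periodic Sobolev kernel of order $\alpha>d$, with eigenvalues proportional to $(1+|j|^2+|j'|^2)^{-\alpha}$ for $j,j'\in\mathbb Z^d$. The range of $\mathcal P$ is spanned by the eigenfunctions $e^{2\pi\mathrm ij\cdot x}-e^{2\pi\mathrm ij\cdot u}$, $j\ne0$. Hence
$$\mathcal N(\lambda)\asymp\lambda^{-d/\alpha},\qquad\mathcal N_{\mathcal P}(\lambda)\asymp\lambda^{-d/(2\alpha)} .$$
If $g^*$ has periodic Sobolev smoothness $\beta\in[\alpha,2\alpha]$, then $r=\beta/(2\alpha)$. The earlier theorem gives $n^{-\beta/(2\beta+2d)}$. Ours give $n^{-\beta/(2\beta+d)}$, the classical minimax rate in $d$ variables.

For $r<1/2$, Guo et al. (2020) obtain $n^{-r/(1+s)}$ without unlabeled data and ask whether this slower rate is inherent. Corollary 2.6 improves it for all $r<1/2$ and all $s$. When $2r+s>1$, it reaches their semi-supervised rate with labeled data alone.

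Among other analyses of MEE, Hu et al. (2020) treat distributed gradient descent and Huang et al. (2022) treat weak moment conditions. Both let $h$ grow. Fan et al. (2016) prove the rate $n^{-1/4}$ at fixed $h$, for two families of symmetric noise and uniformly bounded hypothesis classes.

For pointwise robust gradient descent, Meng et al. (2026) assume bounded outputs and a polynomially growing scale. For $1/2<r\le1$ they allow about $n^{(2r+s-1)/(4r+2s)}$ nodes in probability and $n^{(2r+s/2-1)/(2r+s)}$ nodes in expectation. The first of these exponents also appears, as a sufficient condition for kernel ridge regression, in Lin et al. (2020). For DMEE, Theorem 2.4 shows that it is necessary at fixed $h$, and Corollary 2.6 shows that it doubles for growing $h$. The ranges of $r$ and $k$ in Corollary 2.6 correspond to those of Lin and Cevher (2020) for pointwise least squares.

Our proofs build on several earlier ideas. The Fourier representation of the MEE risk is from Fan et al. (2016). The role of the Hoeffding projection in pairwise learning was stressed by Clémençon et al. (2008). The use of sup-norm covering numbers for smooth losses follows Srebro et al. (2010). Kernel M-estimators with convex pointwise losses were linearized by Shang and Cheng (2013) and Kalogridis (2026). Second-order bias is a known obstacle to averaging in parametric models (Rosenblatt and Nadler, 2016). The main new step is Proposition 4.5, which linearizes every global minimizer of the non-convex pairwise objective, even when the local estimators have diverging $\mathcal H_K$ norms.

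The results have some limitations. As in Guo et al. (2020), they concern global minimizers and not their computation. Our logarithmic confidence bounds are restricted to $\delta\ge n^{-A}$, while theirs hold for all $\delta$. Theorem 2.4 is a worst-case statement, whose example depends on $n$ and $k$. We do not claim optimality when $2r+s\le1$.

## 4. Estimates with a fixed bandwidth

Constants $c,C>0$ may change from line to line. An event is *overwhelming* if its complement has probability at most $C_An^{-A}$ for every $A$. All such bounds below are uniform, so we may intersect polynomially many of these events. By Lemma B.1, we may take $n$ large.

### 4.1. Estimates in distributed U-statistics

This subsection uses only $m^{-1}\log^2n\le\lambda\le1$, and it also serves Section 5.

Fix a block $D=\{(x_i,y_i)\}_{i=1}^m$. Write $K_{ij}=K_{(x_i,x_j)}$ and $\zeta_{ij}=\epsilon_i-\epsilon_j$. A function $f$ gives an array $f_{ij}=f(x_i,x_j)$, and scalar functions act on arrays entrywise. Put
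$$\langle z,z'\rangle_D=\frac1{m^2}\sum_{i,j}z_{ij}z'_{ij},\qquad|z|_\infty=\max_{i,j}|z_{ij}|,\qquad\|f\|_{D,\lambda}^2=\|f\|_D^2+\lambda\|f\|_K^2 .$$
Let
$$L_{K,D}=\frac1{m^2}\sum_{i,j}K_{ij}\otimes K_{ij},\qquad S=(L_K+\lambda I)^{-1/2},\qquad\Phi_i=\frac1m\sum_j(K_{ij}-K_{ji}).$$

When $r\ge1/2$, we identify $f_\rho$ with its representative of least norm in $\mathcal H_K$. By continuity it is antisymmetric on the support of $\rho_{\mathcal X}\times\rho_{\mathcal X}$. Hence almost surely $(f_\rho)_{ij}=g^*(x_i)-g^*(x_j)$ for all $i,j$, including $i=j$.

**Lemma 4.1.** *There is an overwhelming event $\Omega_X$, determined by the inputs, on which every block satisfies*
$$\|S^{-1}f\|_K^2=\|f\|_\rho^2+\lambda\|f\|_K^2\le4\|f\|_{D,\lambda}^2\quad\text{for all }f\in\mathcal H_K,\tag{8}$$
$$\frac1m\sum_i\|S\Phi_i\|_K^2\le C(1+\mathcal N_{\mathcal P}(\lambda)).\tag{9}$$

**Proof.** The round-robin schedule partitions the ordered pairs $(i,j)$, $i\ne j$, into at most $2m$ *matchings*. Each consists of $\lfloor m/2\rfloor$ pairs without common indices, so the points $(x_i,x_j)$ in a matching are i.i.d.

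Let $L'$ be the empirical operator of a matching. Lemma A.3 with $\delta=\exp(-\log^{3/2}n)$ gives $L'+\lambda I\succeq\frac12(L_K+\lambda I)$ with overwhelming probability. If $\lambda>\|L_K\|$, this inequality is trivial. Since $L_{K,D}$ dominates $\frac{m-1}m\ge\frac34$ times the average of the operators $L'$, (8) follows.

Next let $\Phi(x)=\int(K_{(x,u)}-K_{(u,x)})\,d\rho_{\mathcal X}(u)$. For $f\in\mathcal H_K$,
$$\mathbb E\langle\Phi(X),f\rangle_K^2=4\,\mathbb E(\mathcal Mf(X))^2=2\|\mathcal Pf\|_\rho^2 .$$
Summing over an eigenbasis of $L_K$ gives $\mathbb E\|S\Phi(X)\|_K^2=2\mathcal N_{\mathcal P}(\lambda)$. Also $\|S\Phi(X)\|_K^2\le4/\lambda$. By Lemma A.2(a) with $t=\log^2n$, the average of the $\|S\Phi(x_i)\|_K^2$ is at most $4\mathcal N_{\mathcal P}(\lambda)+4$ with overwhelming probability.

Given $x_i$, the vector $S\Phi_i-\frac{m-1}mS\Phi(x_i)$ is a sum of $m-1$ independent centered vectors of norm at most $4/(m\sqrt\lambda)$. Lemma A.1 with $\mu=\log^2n$ and Markov's inequality bound its norm by $4e$ with overwhelming probability. This proves (9). ■

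Until the end of Section 4.3, we condition on inputs in $\Omega_X$. For a constant $a\in(0,1]$ and an array $z$, define
$$Vz=(aL_{K,D}+\lambda I)^{-1}\frac1{m^2}\sum_{i,j}z_{ij}K_{ij}.$$
Equivalently,
$$a\langle Vz,f\rangle_D+\lambda\langle Vz,f\rangle_K=\langle z,f\rangle_D\quad\text{for all }f\in\mathcal H_K.\tag{10}$$
Taking $f=Vz$ and $f=Vz'$ gives
$$\|Vz\|_{D,\lambda}\le a^{-1}\|z\|_D,\qquad\langle Vz,z'\rangle_D=\langle z,Vz'\rangle_D.\tag{11}$$
With $Q^{ij}=(aL_{K,D}+\lambda I)^{-1}K_{ij}$, we also have
$$(Vz)_{ij}=\langle z,Q^{ij}\rangle_D,\qquad a\|Q^{ij}\|_D^2\le\langle K_{ij},Q^{ij}\rangle_K\le1/\lambda .\tag{12}$$

**Lemma 4.2.** *Suppose that in each block $\xi_{ij}=\alpha_i-\alpha_j+\beta_{ij}$, where:*

- *$\alpha_i$ is a centered function of $\epsilon_i$ with $\|\alpha_i\|_{L^\mu}\le C\mu$ for all $\mu\ge2$;*
- *$\beta_{ii}=0$, and for $i\ne j$, $\beta_{ij}$ is a function of $(\epsilon_i,\epsilon_j)$ that is bounded by $C$ and centered in each argument separately.*

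*Let $v_l$ be the function $V\xi$ of block $l$. Then, for $\mu\ge2$,*
$$\big\|\,\|v_l\|_{D_l,\lambda}\big\|_{L^\mu}\le C\mu^{3/2}\sqrt{\frac{1+\mathcal N_{\mathcal P}(\lambda)}m},\qquad\Big\|\,\big\|\tfrac1k\textstyle\sum_lv_l\big\|_\rho\Big\|_{L^\mu}\le C\mu^2\sqrt{\dfrac{1+\mathcal N_{\mathcal P}(\lambda)}n}.$$

**Proof.** Let $\Xi=m^{-2}\sum_{i,j}\xi_{ij}K_{ij}$. By (10) and (8), $\|V\xi\|_{D,\lambda}\le2a^{-1}\|S\Xi\|_K$. Moreover,
$$S\Xi=\frac1m\sum_i\alpha_iS\Phi_i+\frac1{m^2}\sum_j\sum_{i<j}S(\beta_{ij}K_{ij}+\beta_{ji}K_{ji}).$$
Lemma A.1 and (9) bound the first sum as required.

In the second sum, the terms indexed by $j$ are martingale differences. Given $\epsilon_j$, the terms indexed by $i$ are independent and centered. Two applications of Lemma A.1 bound its $L^\mu$ norm by $C\mu/(m\sqrt\lambda)\le C\mu/\sqrt m$. This proves the first claim.

The $v_l$ are independent and centered, so (8) and Lemma A.1 give the second. ■

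### 4.2. Linearization of the global minimizers

Assume now the hypotheses of Theorem 2.2. By (5), $\lambda m$ grows at least like a positive power of $n$. Hence Section 4.1 applies, and
$$\eta:=\frac{\log^{3/2}n}{\sqrt{\lambda m}}\longrightarrow0 .$$

Let $\Gamma_h(\omega)=h^3\Gamma(h\omega)$, and let $\chi$ be the characteristic function of $\epsilon$. Then
$$\ell(t)=\int(1-\cos\omega t)\,\Gamma_h\,d\omega,\qquad\varphi(t):=\mathbb E[\ell(t-\zeta_{12})-\ell(\zeta_{12})]=\int(1-\cos\omega t)\,|\chi|^2\,\Gamma_h\,d\omega .\tag{13}$$
Both weights are positive near zero. So each $F\in\{\ell,\varphi\}$ is even, bounded, positive away from $0$, and has four bounded continuous derivatives, with $F''(0)>0$. By the Riemann–Lebesgue lemma, $F$ has a positive limit at infinity.

We take $a=\varphi''(0)/2=\mathbb E\psi'(\zeta_{12})\in(0,1]$. Let $Tt=\max\{-1,\min\{t,1\}\}$.

**Lemma 4.3.** *There are $c,c_0>0$ such that for $F\in\{\ell,\varphi\}$, $|v|\le c_0$ and all $w\in\mathbb R$,*
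$$F(v+w)-F(v)-F'(v)\,Tw\ge c\,(Tw)^2 .$$

**Proof.** Choose $t_0\in(0,1]$ with $F''\ge F''(0)/2$ on $[-2t_0,2t_0]$, and take $c_0\le t_0/2$. For $|w|\le t_0$, use Taylor's formula. For $|w|>t_0$, we have $F(v+w)\ge\inf_{|t|\ge t_0/2}F(t)>0$. If $c_0$ is small, $|F(v)|+|F'(v)|$ is less than half of this infimum. ■

Set $\xi=\psi(\zeta)$ and $\hat v=V\xi$. Since $\psi$ is odd and bounded, Lemma 4.2 applies with $\alpha_i=\alpha(\epsilon_i)$, where $\alpha(t)=\mathbb E\psi(t-\epsilon)$. By (12) and Lemma A.2(b), with overwhelming probability,
$$|\hat v|_\infty\le C\eta .\tag{14}$$

For deterministic $v,w\in\mathcal H_K$, define
$$[w]^2=\|Tw\|_D^2+\lambda\|w\|_K^2,$$
$$H_{ij}(v,w)=\ell(v_{ij}+w_{ij}-\zeta_{ij})-\ell(v_{ij}-\zeta_{ij})+2\xi_{ij}w_{ij},$$
$$Z(v,w)=\frac1{m^2}\sum_{i,j}\big(H_{ij}(v,w)-\mathbb EH_{ij}(v,w)\big)-2a\langle\xi,V(w-Tw)\rangle_D .$$
Because the loss is bounded, the objective controls only the truncated quantity $[w]$. The next estimate shows that this is enough to control the fluctuations. It uses no capacity assumption.

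**Proposition 4.4.** *With overwhelming probability, for all $v,w$ with $\|v\|_{D,\lambda}\le n$ and $[w]\le n$,*
$$|Z(v,w)|\le C\eta\,\big(\|v\|_{D,\lambda}+[w]+n^{-1}\big)\big([w]+n^{-1}\big).$$

**Proof.** Fix $A,B>0$ and consider the set where $\|v\|_{D,\lambda}\le A$ and $[w]\le B$. Since $2\xi_{ij}=-\ell'(-\zeta_{ij})$ and $\ell',\ell''$ are bounded,
$$|\partial H_{ij}/\partial w_{ij}|\le C(|v_{ij}|+|Tw_{ij}|),\qquad|\partial H_{ij}/\partial v_{ij}|\le C|Tw_{ij}| .$$
For two points of the set we therefore have, entrywise,
$$|H(v,w)-H(v',w')|\le C\big(|v|+|Tw|+|Tw'|\big)|w-w'|_\infty+C|Tw'|\,|v-v'|_\infty .$$
The map $t\mapsto t-Tt$ is 1-Lipschitz and vanishes on $[-1,1]$, so also
$$|(w-Tw)-(w'-Tw')|\le\big(|Tw|+|Tw'|\big)|w-w'|_\infty .$$
By (11), the boundedness of $\xi$ and Lemma A.2(b), the increment $Z(v,w)-Z(v',w')$ is sub-Gaussian with scale
$$Cm^{-1/2}\big((A+B)|w-w'|_\infty+B|v-v'|_\infty\big).$$

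The point $\sqrt{\lambda/2}\,(v/A,w/B)$ lies in the unit ball of $\mathcal H_K\oplus\mathcal H_K$. Apply Lemma A.4 with the $2m^2$ evaluation functionals, $L=C(A+B)B/\sqrt{\lambda m}$ and $u=\log n$. Since $Z(0,0)=0$, we obtain $\sup|Z|\le C\eta(A+B)B$ with overwhelming probability.

A union bound over $A,B\in\{2^j/n:0\le j\le\lceil2\log_2n\rceil\}$ finishes the proof. ■

**Proposition 4.5.** *Let $\Theta=1+\eta\lambda^{-r}\|\hat v\|_{D,\lambda}$. With overwhelming probability, every global minimizer satisfies*
$$\|f_{D,\lambda}-f_\rho-\hat v\|_\rho\le C\lambda^r\Theta^2 .$$

**Proof.** Let $J$ be the local objective in (1), and put $w=f_{D,\lambda}-f_\rho-\hat v$. We have $\lambda\|f_{D,\lambda}\|_K^2\le J(0)\le C$ and $\|f_\rho\|_K\le R$. By (11), $\|\hat v\|_{D,\lambda}\le C$. Hence $[w]\le C$, and Proposition 4.4 applies to $(\hat v,w)$.

Put $F_{ij}=\varphi$ for $i\ne j$, and $F_{ii}=\ell$. For deterministic arguments, $\mathbb EH_{ij}(v,w)=F_{ij}(v_{ij}+w_{ij})-F_{ij}(v_{ij})$. By (10) and (11),
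$$\langle\xi,w\rangle_D=a\langle\hat v,Tw\rangle_D+a\langle\xi,V(w-Tw)\rangle_D+\lambda\langle\hat v,w\rangle_K .$$
Consequently,
$$\begin{aligned}0\ge J(f_{D,\lambda})-J(f_\rho+\hat v)={}&\frac1{m^2}\sum_{i,j}\big[F_{ij}(\hat v_{ij}+w_{ij})-F_{ij}(\hat v_{ij})-2a\hat v_{ij}Tw_{ij}\big]\\&+\lambda\|w\|_K^2+Z(\hat v,w)+2\lambda\langle f_\rho,w\rangle_K .\end{aligned}\tag{15}$$

The array $F_{ij}'(\hat v_{ij})-2a\hat v_{ij}$ is bounded by $C\hat v_{ij}^2$ off the diagonal and by $C\|\hat v\|_K$ on it. By (14), its $\|\cdot\|_D$ norm is at most
$$C\eta\|\hat v\|_D+Cm^{-1/2}\|\hat v\|_K\le C\eta\|\hat v\|_{D,\lambda}.$$
By (14) and Lemma 4.3, the first two terms on the right of (15) therefore sum to at least $c[w]^2-C\eta\|\hat v\|_{D,\lambda}[w]$. Now use Proposition 4.4, $\eta\to0$ and $n^{-1}\le\lambda^r$ to obtain
$$[w]^2\le C\big(\lambda^{2r}\Theta^2+\lambda|\langle f_\rho,w\rangle_K|\big).\tag{16}$$

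We apply (16) twice. First, $\lambda|\langle f_\rho,w\rangle_K|\le R\sqrt\lambda\,[w]$. Since $r\ge1/2$, this gives $[w]\le C\sqrt\lambda\,\Theta$. Hence $|w|_\infty\le\|w\|_K\le C\Theta$, so $|w_{ij}|\le C\Theta|Tw_{ij}|$ and
$$\|w\|_{D,\lambda}\le C\Theta[w].\tag{17}$$

Second, (2) gives $\|Sf_\rho\|_K\le R\lambda^{r-1}$. By (8) and (17), $\lambda|\langle f_\rho,w\rangle_K|\le C\lambda^r\Theta[w]$. Thus (16) yields $[w]\le C\lambda^r\Theta$. Combining this with (17) and (8) proves the claim. ■

### 4.3. Proof of learning rates with a fixed bandwidth

**Proof of Theorem 2.2.** On an overwhelming event, Proposition 4.5 holds for all blocks, so
$$\|\bar f_\lambda-f_\rho\|_\rho\le\Big\|\frac1k\sum_l\hat v_l\Big\|_\rho+\frac{C\lambda^r}k\sum_l\Theta_l^2 .$$
By Lemma 4.2, (3) and (5), the first term has $L^\mu$ norm at most $C\mu^2\sqrt{\lambda^{-s}/n}\le C\mu^2\lambda^r$. Likewise,
$$\|\Theta_l\|_{L^{2\mu}}\le1+C\mu^{3/2}\,\frac{\log^{3/2}n}{m\,\lambda^{(2r+s+1)/2}}\le C\mu^{3/2}.$$
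Hence the error restricted to this event has $L^\mu$ norm at most $C\mu^3\lambda^r$. The error never exceeds $C\lambda^{-1/2}+R$. Lemma B.1 completes the proof. ■

### 4.4. Proof of the lower bound

**Proof of Theorem 2.4.** Put
$$\lambda_0=\max\{n^{-\frac1{2r+s}},m^{-\frac2{2r+s+1}}\},\qquad\nu=m\lambda_0,\qquad\tau=\lambda_0^{(2r+s-1)/2}.$$
Then $\lambda_0\to0$, and $\nu$ grows at least like a positive power of $n$. We have $\tau^2k\nu\ge1$ and $\tau\nu\ge1$, with equality in one of them. Thus
$$\tau=\max\{(k\nu)^{-1/2},\nu^{-1}\}\le\nu^{-1/2}.\tag{18}$$
Let $q\in(0,1/4)$ be a small constant. Below, $c$, $C$ and the constants in $O(\cdot)$ do not depend on $q$. All estimates are uniform in $\lambda>0$.

*Step 1: the example.* Let $d=\lfloor q\lambda_0^{-s}\rfloor$ and $\mathcal X=\{0,1,\dots,d\}$. Each $j\ge1$ has mass $\lambda_0$, and $0$ has the remaining mass, which is at least $1-q$. With $e_0=0$ and the standard basis $e_1,\dots,e_d$ of $\mathbb R^d$, set
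$$K((x,u),(x',u'))=\tfrac12\langle e_x-e_u,e_{x'}-e_{u'}\rangle .$$
Then $\mathcal H_K$ consists of the functions $f_g(x,u)=g_x-g_u$, with $g\in\mathbb R^d$ and $g_0=0$. We have $\|f_g\|_K^2=2|g|^2$ and
$$\lambda_0|g|^2\le\|f_g\|_\rho^2=2\operatorname{Var}(g_X)\le2\lambda_0|g|^2.\tag{19}$$
So the $d$ nonzero eigenvalues of $L_K$ lie in $[\lambda_0/2,\lambda_0]$, and
$$\mathcal N_{\mathcal P}(\lambda)=\mathcal N(\lambda)\le d(\lambda_0/\lambda)^s\le q\lambda^{-s}.$$

Let $g^*(0)=0$ and $g^*(j)=t:=\tau\operatorname{sgn}\gamma$ for $j\ge1$. Then $\|f_\rho\|_\rho^2\le2q\lambda_0^{2r}$, so we can take $\|u_\rho\|_\rho^2\le8q$. Thus (2) and (3) hold for small $q$.

By Chernoff's bound, with probability at least $1/2$ every $j\ge1$ occurs between $\nu/2$ and $2\nu$ times in every block. Condition on such inputs. In a given block, let $m_j$ be the number of occurrences of $j$, and put $\pi_j=m_j/m$. Then $\sum_{j\ge1}\pi_j\le2q$ and $m_0\ge m/2\ge4\nu$.

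*Step 2: localization.* For $j\ne j'$, define
$$\Lambda_{jj'}(z)=\frac1{m_jm_{j'}}\sum_{i:\,x_i=j}\ \sum_{i':\,x_{i'}=j'}\ell(z-\zeta_{ii'}).$$
Its mean is $\varphi(z)$ plus a constant. Let $\chi_j$ be the empirical characteristic function of the noises at $j$. By (13), $\Lambda_{jj'}-\mathbb E\Lambda_{jj'}$ and its first three derivatives are bounded, uniformly in $z$, by
$$\int(1+|\omega|^3)\big(|\chi_j-\chi|+|\chi_{j'}-\chi|\big)\Gamma_h\,d\omega .$$
By Lemma A.1, this variable has $L^\mu$ norm at most $C\sqrt{\mu/\nu}$. Hence on an overwhelming event $E$, determined by the block, all these variables are at most $C\eta_0$, where $\eta_0=\nu^{-1/2}\log n$.

Write $f_{D,\lambda}-f_\rho=f_\Delta$, with $\Delta_0=0$, and put $\kappa_j=\lambda/\pi_j$. Each $\Delta_j$ with $j\ge1$ minimizes
$$z\mapsto\sum_{j'\ne j}\pi_{j'}\Lambda_{jj'}(z-\Delta_{j'})+\kappa_j(z+t)^2 .\tag{20}$$
Comparison with $z=-t$ gives $\pi_0\Lambda_{j0}(\Delta_j)\le\pi_0\Lambda_{j0}(-t)+Cq$. On $E$ this implies $\varphi(\Delta_j)\le Cq+o(1)$. By Lemma 4.3 with $v=0$, we get $|\Delta|_\infty^2\le Cq$ for small $q$ and large $n$.

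*Step 3: expansion.* Put $U_{jj'}=-\Lambda_{jj'}'(0)/2$ and $W_{jj'}=\Lambda_{jj'}''(0)/2-a$. These are the averages of $\psi(\zeta_{ii'})$ and $\psi'(\zeta_{ii'})-a$. They are bounded and centered, have $L^2$ norms $O(\nu^{-1/2})$, and are $O(\eta_0)$ on $E$.

Since $\varphi'''(0)=0$, we also have $\Lambda_{jj'}'''(0)=O(\eta_0)$ on $E$. A Taylor expansion of the first-order condition for (20) therefore gives, on $E$,
$$\begin{aligned}(a+\kappa_j)\Delta_j={}&-\kappa_jt+a\sum_{j'\ge1}\pi_{j'}\Delta_{j'}+\sum_{j'\ne j}\pi_{j'}\big[U_{jj'}-W_{jj'}(\Delta_j-\Delta_{j'})\big]\\&+O\big(\eta_0|\Delta|_\infty^2+|\Delta|_\infty^3\big).\end{aligned}\tag{21}$$
It follows that $|\Delta|_\infty\le\tau+C\eta_0+C(q+\eta_0)|\Delta|_\infty$. Hence $|\Delta|_\infty\le C\eta_0$, and the remainder in (21) is $O(\eta_0^3)=o(1/\nu)$.

Let $\delta_j=\Delta_j\mathbf 1_E$. Taking $L^2$ norms in (21) gives $\max_j\|\delta_j\|_{L^2}\le C\nu^{-1/2}$. Substitute this back, and recall that the indices $j'\ge1$ have total weight at most $2q$. We obtain
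$$\Big\|\delta_j-\frac{\pi_0U_{j0}-\kappa_jt}{a+\kappa_j}\Big\|_{L^2}\le(Cq+o(1))\,\nu^{-1/2}.\tag{22}$$

To compute $\mathbb E[U_{j0}W_{j0}]$, expand both averages. Two pairs sharing only their first index contribute $\gamma$. Two pairs sharing only their second index contribute $-\gamma$. Disjoint pairs contribute zero, and so do equal pairs, because $\psi\psi'$ is odd. Therefore
$$\mathbb E[U_{j0}W_{j0}]=\gamma\Big(\frac1{m_j}-\frac1{m_0}\Big),\qquad\frac1{m_j}-\frac1{m_0}\ge\frac1{4\nu}.$$

Now multiply (21) by $\mathbf 1_E$ and take expectations. We have $\mathbb E[U_{jj'}\mathbf 1_E]=o(1/\nu)$, and each $\mathbb E[W_{jj'}(\delta_j-\delta_{j'})]$ is $O(1/\nu)$. By (18), this first gives $\max_j|\mathbb E\delta_j|\le C\tau$. Using (22) in the term with $j'=0$ then gives
$$\mathbb E\delta_j=-\frac{\kappa_jt}{a+\kappa_j}-\frac{\pi_0^2\gamma}{(a+\kappa_j)^2}\Big(\frac1{m_j}-\frac1{m_0}\Big)+\big(O(q)+o(1)\big)\tau .\tag{23}$$
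By the choice of $t$, the first two terms have the same sign.

*Step 4: averaging.* Let $\bar\delta_j$ be the average of $\delta_j$ over the blocks. Fix $q$ small enough. There are three cases.

- If $\lambda\ge\lambda_0$, then $\kappa_j\ge1/2$ in every block. The first term of (23) gives $|\mathbb E\bar\delta_j|\ge c\tau$.
- If $\lambda<\lambda_0$ and $\tau=1/\nu$, then $\kappa_j\le2$ in every block. The second term of (23) gives $|\mathbb E\bar\delta_j|\ge c\tau$.
- If $\lambda<\lambda_0$ and $\tau=(k\nu)^{-1/2}$, we use the variance. Since $\gamma=\mathbb E[\alpha(\epsilon)\alpha'(\epsilon)]\ne0$, we have $\operatorname{Var}U_{j0}\ge\mathbb E\alpha(\epsilon)^2/m_j\ge c/\nu$. By (22) and $\kappa_j\le2$, $\operatorname{Var}\delta_j\ge c/\nu$. The blocks are independent, so $\operatorname{Var}\bar\delta_j\ge c\tau^2$.

In every case $\mathbb E\bar\delta_j^2\ge c\tau^2$ for all $j\ge1$. By (19),
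$$\mathbb E\|f_{\bar\delta}\|_\rho^2\ge c\lambda_0d\tau^2\ge cq\lambda_0^{2r}.$$
The function $f_{\bar\delta}$ is uniformly bounded and equals $\bar f_\lambda-f_\rho$ on an overwhelming event. So the same bound, with a smaller $c$, holds for $\mathbb E\|\bar f_\lambda-f_\rho\|_\rho^2$. Removing the conditioning costs at most a factor $1/2$. ■

## 5. Estimates with a growing bandwidth

Assume the hypotheses of Theorem 2.5, and take $a=1$ in the definition of $V$. In each block put
$$f^0=Vf_\rho,\qquad v=V\zeta,\qquad w=f_{D,\lambda}-f^0-v .$$
Thus $f^0+v$ is the pairwise least squares estimator.

### 5.1. Bounds of $f^0$ and $w$

**Lemma 5.1.** *With overwhelming probability, $\|f^0-f_\rho\|_D+\|f^0-f_\rho\|_\rho\le C\lambda^r$.*

**Proof.** Let $f_\lambda=(L_K+\lambda I)^{-1}L_Kf_\rho$ and $B=f_\lambda-f_\rho$. By (2) and spectral calculus, $\|B\|_\rho\le R\lambda^r$.

Also $|B|_\infty\le C\lambda^{r-1/2}$ almost surely. For $r\ge1/2$ this follows from $\|B\|_K\le R\lambda^{r-1/2}$. For $r<1/2$ it follows from $\|f_\lambda\|_K\le R\lambda^{r-1/2}$ and $|g^*|\le\sigma$.

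Apply Lemma A.2(a), with $t=\log^2n$, to $B^2$ on each matching from the proof of Lemma 4.1. Bounding the diagonal directly, we obtain with overwhelming probability
$$\|B\|_D^2\le C\lambda^{2r}+C\lambda^{2r-1}m^{-1}\log^2n\le C\lambda^{2r}.$$

Since $\lambda\langle f_\lambda,f\rangle_K=-\langle B,f\rangle_\rho$, identity (10) gives
$$\langle f^0-f_\lambda,f\rangle_D+\lambda\langle f^0-f_\lambda,f\rangle_K=\langle B,f\rangle_\rho-\langle B,f\rangle_D .$$
Take $f=f^0-f_\lambda$ and use (8) to get $\|f^0-f_\lambda\|_{D,\lambda}\le2\|B\|_\rho+\|B\|_D\le C\lambda^r$. The triangle inequality and (8) finish the proof. ■

**Lemma 5.2.** *With overwhelming probability,*
$$\|w\|_{D,\lambda}\le C\lambda^r+Ch^{-2p}\big\|\,|v-\zeta|^{2p+1}\big\|_D .$$

**Proof.** Let $e_{ij}=f_{D,\lambda}(x_i,x_j)-y_i+y_j$. The first-order condition for (1) is
$$\langle\psi(e),f\rangle_D+\lambda\langle f_{D,\lambda},f\rangle_K=0\quad\text{for all }f\in\mathcal H_K.$$
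Together with (10), it gives $w=V(e-\psi(e))$.

By (7), $0\le\ell(t)\le C_Gt^2$. Comparison with $f=0$ then gives $\lambda\|f_{D,\lambda}\|_K^2\le4C_G\max_iy_i^2$. By (6), $\max_i|y_i|\le\log^{3/2}n$ with overwhelming probability. On this event $|e|_\infty/h\le C\log^{-1/2}n\to0$.

Write $e=(f^0-f_\rho+w)+(v-\zeta)$. In each entry, one of the two summands has modulus at least $|e|/2$. By (7), for large $n$,
$$|e-\psi(e)|\le c_ph^{-2p}|e|^{2p+1}\le\tfrac12|f^0-f_\rho+w|+Ch^{-2p}|v-\zeta|^{2p+1}.$$
Apply (11) and Lemma 5.1, and absorb $\frac12\|w\|_D$ into the left side. ■

### 5.2. Proof of learning rates with a growing bandwidth

**Proof of Theorem 2.5.** Condition on inputs in $\Omega_X$. By (6), the $\epsilon_i$ are independent and centered, with $\|\epsilon_i\|_{L^\mu}\le C\mu$. So Lemma 4.2 applies to $\xi=\zeta$, with $\beta=0$.

Fix $i,j$ and write $Q=Q^{ij}$. By (12), $v_{ij}=\sum_tc_t\epsilon_t$, where $c_t=m^{-2}\sum_{t'}(Q_{tt'}-Q_{t't})$. The Cauchy–Schwarz inequality gives
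$$\sum_tc_t^2\le\frac4m\|Q\|_D^2\le\frac4{\lambda m}\le4 .$$
Bernstein's inequality for sub-exponential sums (Vershynin, 2018, Theorem 2.8.2) therefore gives $\|v_{ij}-\zeta_{ij}\|_{L^\mu}\le C\mu$. By Minkowski's inequality in $L^{\mu/2}$, the variable $\big\|\,|v-\zeta|^{2p+1}\big\|_D$ has $L^\mu$ norm at most $C\mu^{2p+1}$.

Finally, write
$$\bar f_\lambda-f_\rho=\frac1k\sum_l(f^0_l-f_\rho)+\frac1k\sum_lv_l+\frac1k\sum_lw_l .$$
By Lemmas 4.2, 5.1 and 5.2 and by (8), the error restricted to an overwhelming event has $L^\mu$ norm at most
$$C\mu^{2p+2}\Big(\lambda^r+\sqrt{(1+\mathcal N_{\mathcal P}(\lambda))/n}+h^{-2p}\Big).$$
The error never exceeds $R+C\lambda^{-1/2}\max_{i\le n}|y_i|$, whose $L^\mu$ norm is at most $C_\mu n$. Lemma B.1 completes the proof. ■

## Appendix A. Concentration inequalities

**Lemma A.1.** *For Hilbert space valued martingale differences $d_i$ and $\mu\ge2$,*
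$$\Big\|\sum_id_i\Big\|_{L^\mu}^2\le(\mu-1)\sum_i\|d_i\|_{L^\mu}^2 .$$

**Proof.** The real case is Rio (2009, Theorem 2.1). In finite dimension, apply it to $\langle g,d_i\rangle$ for an independent standard Gaussian vector $g$. Then use Minkowski's inequality in $L^{\mu/2}$ with respect to $g$. The general case follows by finite-dimensional projection. ■

**Lemma A.2.** *(a) The mean of $N$ i.i.d. variables $Z_i\in[0,B]$ exceeds $2\mathbb EZ_1+Bt/N$ with probability at most $e^{-t}$.*

*(b) Let $\epsilon_1,\dots,\epsilon_m$ be independent. Let $H_{ij}$ be a function of $(\epsilon_i,\epsilon_j)$ with $|H_{ij}|\le c_{ij}$ for constants $c_{ij}$. Then*
$$\operatorname{Prob}\Big\{\Big|\frac1{m^2}\sum_{i,j}(H_{ij}-\mathbb EH_{ij})\Big|>t\Big\}\le2\exp\Big(-\frac{mt^2}{8\|c\|_D^2}\Big).$$

**Proof.** For (a), use $\mathbb Ee^{Z_1/B}\le\exp(2\mathbb EZ_1/B)$ and Markov's inequality. For (b), changing $\epsilon_i$ changes the average by at most $2m^{-2}\sum_j(c_{ij}+c_{ji})$. The squares of these numbers sum to at most $16\|c\|_D^2/m$. Apply McDiarmid's inequality. ■

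**Lemma A.3** (Rudi et al., 2015, Proposition 8). *Let $z_1,\dots,z_N$ be i.i.d. in the unit ball of a separable Hilbert space. Put $L=\mathbb E\,z_1\otimes z_1$ and $L'=N^{-1}\sum_iz_i\otimes z_i$. Let $0<\lambda\le\|L\|$, $0<\delta<1$ and $t=\log\frac4{\lambda\delta}$. With probability at least $1-2\delta$,*
$$\|(L+\lambda I)^{-1/2}(L-L')(L+\lambda I)^{-1/2}\|\le C\Big(\frac t{\lambda N}+\sqrt{\frac t{\lambda N}}\Big),$$
*where $C$ is an absolute constant.* ■

**Lemma A.4.** *Let $z_1,\dots,z_N$, $N\ge2$, lie in the unit ball of a Hilbert space, and put $|t|_*=\max_i|\langle t,z_i\rangle|$. Let $Z_t$ be a centered process on a subset of the unit ball, with $|\cdot|_*$-continuous paths. Suppose each increment $Z_t-Z_{t'}$ is sub-Gaussian with scale $L|t-t'|_*$. Then, with probability at least $1-2e^{-u^2}$,*
$$\sup_{t,t'}|Z_t-Z_{t'}|\le CL(\log^{3/2}N+u).$$

**Proof.** We may work in the span of the $z_i$. The logarithm of the $\varepsilon$-covering number of the ball in $|\cdot|_*$ is at most $C\varepsilon^{-2}\log N$, by the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3). For $\varepsilon\le1$ it is also at most $N\log(3/\varepsilon)$, by a volume argument.

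Use the second bound for $\varepsilon<1/N$ and the first otherwise. The entropy integral is then at most $C\log^{3/2}N$. The diameter is at most $2$, so Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) gives the claim. ■

## Appendix B. A technical lemma

**Lemma B.1.** *Let $Z=\|\bar f_\lambda-f_\rho\|_\rho$ and $\mathcal R\ge1/n$. Suppose $\|Z\|_{L^\mu}\le C_\mu n$ for all $\mu\ge2$. Suppose also that, for large $n$, there is an overwhelming event $\Omega$ with $\|Z\mathbf 1_\Omega\|_{L^\mu}\le C\mu^b\mathcal R$ for all $\mu\ge2$. Then DMEE has rate $\mathcal R$ with logarithmic power $b$.*

**Proof.** The moment bound follows from
$$\|Z\mathbf 1_{\Omega^c}\|_{L^\mu}\le\|Z\|_{L^{2\mu}}\operatorname{Prob}(\Omega^c)^{1/(2\mu)}\le C_\mu/n .$$
For the confidence bound, take $\mu=2+\log(2/\delta)$. By Markov's inequality, $Z\mathbf 1_\Omega\le eC\mu^b\mathcal R$ with probability at least $1-\delta/2$. For large $n$, $\operatorname{Prob}(\Omega^c)\le n^{-A}/2\le\delta/2$.

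For bounded $n$, both $\mathcal R$ and $\delta$ are bounded below, and the bound $\|Z\|_{L^\mu}\le C_\mu n$ suffices. ■
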